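\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Ev}{\mathrm{Eval}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{center}
\textbf{\LARGE Smoothness and Computational Complexity\\[2pt]
of Divergence Measures on Mixtures\\[6pt] of Product Distributions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Inequalities among divergence measures allow a measure that is hard to evaluate to be replaced by an easy one. We ask which measures are easy. Two distributions are given, each a mixture of a fixed number $r\geqslant 2$ of product distributions. Their \textit{$f$-divergence} is wanted within $2^{-b}$, at a cost polynomial in $b$ and in the input length. Assuming a non-uniform exponential time hypothesis, we settle this for every convex $f$: circuits of polynomial size exist if and only if $f(e^u)$ satisfies an explicit smoothness condition of \textit{Gevrey} type. Sufficiency needs no hypothesis, and gives polynomial time algorithms for the eight measures in Taneja's sequence of inequalities. For semialgebraic $f$ defined over the rationals we prove, without any hypothesis and already for $r=1$, that the problem is solvable in polynomial time when $f$ is analytic and is $\#P$-hard otherwise. The logarithm of Taneja's \textit{exponential divergence} is computable in polynomial time for $r=1$ and is $\#P$-hard for $r=2$.
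\end{abstract}

\section{Introduction}

Let $\Gamma_n$ denote the set of strictly positive probability distributions on $n$ points. By a \textit{generator} we mean a convex function $f:(0,\infty)\to\mathbb{R}$ with $f(1)=0$. It defines Csisz\'ar's divergence \cite{csi}
\[
C_f(P\|Q)=\sum_{i=1}^n q_i f\Big(\frac{p_i}{q_i}\Big),\qquad P,Q\in\Gamma_n .
\]
For our purpose the measures studied by Taneja \cite{tan} fall into two groups.

\smallskip\noindent\textbf{$\bullet$ Measures with a product formula}
\begin{align*}
h&=\frac12\sum(\sqrt{p_i}-\sqrt{q_i})^2, &
J&=\sum(p_i-q_i)\ln\frac{p_i}{q_i}, &
\Psi&=\sum\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i},\\
F&=\frac12\sum\frac{(p_i^2-q_i^2)^2}{(p_iq_i)^{3/2}}, &
K_t&=\sum\frac{(p_i-q_i)^{2t+2}}{(p_iq_i)^{t+1/2}}, & t&=0,1,2,\dots
\end{align*}

\noindent\textbf{$\bullet$ Measures involving the mixture $(P+Q)/2$}
\begin{gather*}
\Delta=\sum\frac{(p_i-q_i)^2}{p_i+q_i},\qquad
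T=\sum\frac{p_i+q_i}{2}\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}},\\
I=\frac12\sum\Big(p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\Big).
\end{gather*}

The last three are the \textit{triangular discrimination}, the \textit{arithmetic-geometric divergence} and the \textit{Jensen-Shannon divergence}. The paper \cite{tan} refines the sequence
\begin{equation}\label{chain}
\tfrac14\Delta\leqslant I\leqslant h\leqslant\tfrac18J\leqslant T\leqslant\tfrac18K_0\leqslant\tfrac1{16}\Psi\leqslant\tfrac1{16}F
\end{equation}
by comparing its differences. It also introduces the \textit{exponential divergence}
\begin{equation}\label{expo}
E_K=\sum_{t\geqslant0}\frac{K_t}{t!}=C_{f_E},\qquad
f_E(x)=\frac{(x-1)^2}{\sqrt x}\exp\frac{(x-1)^2}{x}.
\end{equation}

A classical reason for seeking such inequalities \cite{kai} is that, with many observations, the sum defining a measure has exponentially many terms. For independent observations $J$ is additive, and the other measures of the first group are finite combinations of the multiplicative sums $\sum p_i^sq_i^{1-s}$. Formulas of this kind are rare. Cruz, Calmon and Yu \cite{ccy} show that $C_f$ of a product is a function of $C_f$ of its factors only for power divergences and for combinations of the two Kullback-Leibler divergences. However, a measure with no formula may still have a fast algorithm. Our aim is to find out when it does.

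\subsection{Mixtures of Product Distributions}

An \textit{$r$-mixture} is a distribution
\[
P(x)=\sum_{l}\alpha_l\prod_{k=1}^dP_{l,k}(x_k),\qquad x=(x_1,\dots,x_d),
\]
with at most $r$ components, on a product of finite alphabets. All weights and marginal probabilities are positive rationals written in binary. We fix $f$ and $r$ and study the following problem.

\begin{quote}
$\Ev_r(f)$: given two $r$-mixtures $P,Q$ of total input length $L$ and an integer $b\geqslant1$, write down a rational number within $2^{-b}$ of $C_f(P\|Q)$.
\end{quote}

\noindent
\textit{Polynomial time} means deterministic time $(L+b)^{O(1)}$. The problem \textit{has polynomial circuits} if, for all $L$ and $b$, a Boolean circuit of size $(L+b)^{O(1)}$ solves the instances of length at most $L$. The exponents may depend on $f$ and $r$. Circuits can store values of $f$, so they separate the difficulty of the summation from that of $f$ itself. We call $f$ \textit{polynomial time computable} if, for rational $x$, the value $f(x)$ can be found within $2^{-b}$ in time polynomial in $b$ and the length of $x$.

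Earlier work is mostly about the total variation distance, or equivalently the Bayes probability of error. Bhattacharyya et al.\ \cite{bha} proved that its exact evaluation is $\#P$-hard for $r=1$. Approximation schemes are given in \cite{fgjw,fll,abg} for $r=1$ and in \cite{ffyz} for fixed $r$. Their cost is polynomial in the reciprocal of the error, hence exponential in $b$. For analytic $f$, Nielsen and Hadjeres \cite{nih} study expansions in chi-type divergences, which converge under restrictions on the pair.

\subsection{The Smoothness Condition}

Throughout we write $\varphi(u)=f(e^u)$. We say that $\varphi$, or $f$, satisfies \textit{condition} (G) if $\varphi$ is infinitely differentiable and there is an integer $C\geqslant1$ such that
\begin{equation}\tag{G}
|\varphi^{(m)}(u)|\leqslant 2^{R^C}(R+m)^{Cm}
\quad\text{for all integers } R\geqslant2,\ m\geqslant0\text{ and all } |u|\leqslant R .
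\end{equation}
On a fixed interval this says that $\varphi$ belongs to a Gevrey class. The dependence on $R$ controls $f$ near $0$ and $\infty$. Adding $c(x-1)$ to $f$ affects neither $C_f$ nor the validity of (G).

For our main lower bound we assume the exponential time hypothesis \cite{ipz} in the following non-uniform form, required at all large sizes.

\begin{quote}
(E) There is $c>0$ such that, for all large $m$, every Boolean circuit deciding the satisfiability of 3-CNF formulas with at most $m$ variables and $m$ clauses has at least $2^{cm}$ gates.
\end{quote}

The main result is Theorem \ref{main}: \textit{under} (E), \textit{for every generator $f$ and every fixed $r\geqslant2$, the problem $\Ev_r(f)$ has polynomial circuits if and only if $f$ satisfies} (G). Some hypothesis is unavoidable. If $\#P$ were contained in polynomial time, then the sum could be evaluated for every polynomial time computable $f$. The restriction $r\geqslant2$ is also needed (Remark \ref{lac}). Section 4 treats semialgebraic generators and the measure (\ref{expo}) without using (E).

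It is known that Gevrey regularity makes operations such as integration efficient; see Labhalla, Lombardi and Moutai \cite{llm} and Kawamura et al.\ \cite{kmrz}. Section 2 combines that idea with a computation of moments. The main point of this paper is the converse in Section 3. The lower bounds in that literature concern a whole class of functions \cite{kmrz} or a function built to be hard \cite{fri}. Here $f$ is given and arbitrary, and its smoothness is deduced from the existence of an algorithm.

We need two known lemmas. A \textit{subset sum instance of size $\ell$} consists of nonnegative integers $w_0,\dots,w_\ell$ with $w_0<2^\ell$ and $w_1+\dots+w_\ell<2^\ell$. With independent fair bits $x_k$ we put
\begin{equation}\label{X}
X=w_1x_1+\dots+w_\ell x_\ell-w_0,\qquad\text{so that } |X|<2^\ell .
\end{equation}

\begin{lemma}\label{approx}
(i) Let $\nu\geqslant1$ and $g\in C^{\nu+1}[-1,1]$. For $D>\nu$, the interpolant of $g$ of degree $D$ at the Chebyshev points has uniform error at most $8\max|g^{(\nu+1)}|/(\pi\nu(D-\nu)^\nu)$.

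(ii) On an interval of length $\lambda$, a complex polynomial $g$ of degree at most $j$ satisfies $\max|g'|\leqslant 2j^2\lambda^{-1}\max|g|$.
\end{lemma}

\begin{lemma}\label{subset}
Deciding whether $\Pr(X=0)>0$ is NP-hard, and computing $\Pr(X=0)$ is $\#P$-hard. Under (E) there is $c'>0$ such that, for all large $\ell$, circuits computing $\Pr(X=0)$ on instances of size $\ell$ have at least $2^{c'\ell}$ gates.
\end{lemma}

Lemma \ref{approx} consists of \cite[Theorem 7.2]{tre} and Markov's inequality. Lemma \ref{subset} follows from the $\#P$-hardness of counting satisfying assignments \cite{val} and the reduction in \cite[\S34.5.5]{clrs}. That reduction preserves the number of solutions, and turns $m$ variables and $m$ clauses into $4m$ numbers with sum below $10^{2m}$. After padding with zeros this is an instance of any size $\ell\geqslant7m$. Hardness is always meant with respect to polynomial time Turing reductions.

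\section{Evaluation of Smooth Divergence Measures}

\begin{theorem}\label{upper}
Let $f$ satisfy (G) and let $r\geqslant1$ be fixed. Then $\Ev_r(f)$ has polynomial circuits. If $f$ is also polynomial time computable, then $\Ev_r(f)$ is solvable in polynomial time.
\end{theorem}

\begin{proof}
We replace the summand by a polynomial in $2r$ additive statistics and then compute moments.

\smallskip\noindent\textbf{(i) For one variable:}
Given $R\geqslant2$ and $b$, put
\[
\nu=R^C+b+3,\qquad H=R(R+\nu+1)^C,\qquad D=\nu+2H^2 .
\]
By (G), the derivative of order $\nu+1$ of $y\mapsto\varphi(Ry)$ is at most $2^{R^C}H^{\nu+1}$ in modulus on $[-1,1]$. By Lemma \ref{approx}(i), the interpolant of degree $D$ has error at most $2^{R^C-\nu}=2^{-b-3}$. Its Chebyshev coefficients are cosine sums of $D+1$ values of $\varphi$. Rounding them gives a rational polynomial, of degree and bit length $(R+b)^{O(1)}$, within $2^{-b}$ of $\varphi$ on $[-R,R]$. It depends only on $R$ and $b$, so a circuit can store it. If $f$ is polynomial time computable, it can be found in polynomial time, because the bound on $\varphi'$ allows the nodes to be rounded.

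We note a source of examples. By Cauchy's estimates,
\begin{equation}\label{strip}
\text{a function holomorphic and $O(e^{A|u|})$ in a strip $|\mathrm{Im}\,u|<\delta$ satisfies (G).}
\end{equation}
In particular the above construction applies to $s(u)=\ln(1+e^u)$.

\smallskip\noindent\textbf{(ii) For the likelihood ratio:}
Put $R=L+2$, $M=2^{R^C}(R+1)^C$ and $\varepsilon=2^{-b}/(4rM)$. Then $|\varphi'|\leqslant M$ on $[-R,R]$. By (i), choose polynomials $\tilde s$ and $\tilde\varphi$ that approximate $s$ and $\varphi$ on $[-R,R]$ within $\varepsilon$ and $2^{-b-1}$ respectively.

The logarithm of the $l$th term of $P(x)$ is $\ln\alpha_l+\sum_k\ln P_{l,k}(x_k)$, and it lies in $[-L,0]$. Rounding each summand gives a rational function $z_l(x)$, additive over the coordinates, with error at most $\varepsilon$. Define
\[
y_1=z_1,\qquad y_{l+1}=y_l+\tilde s(z_{l+1}-y_l).
\]
The map $(y,z)\mapsto y+s(z-y)=\ln(e^y+e^z)$ is 1-Lipschitz in the maximum norm. By induction, $y_l$ is within $l\varepsilon$ of the logarithm of the sum of the first $l$ terms, and every argument of $\tilde s$ lies in $[-R,R]$.

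Treat $Q$ in the same way, subtract, and apply $\tilde\varphi$. We obtain a rational polynomial $\Pi$ in a vector $z(x)$ of at most $2r$ additive functions such that
\[
\big|\Pi(z(x))-f\big(P(x)/Q(x)\big)\big|\leqslant 2r\varepsilon M+2^{-b-1}=2^{-b}
\quad\text{for every }x .
\]
Since $r$ is fixed, the degree $D'$ and the bit length of $\Pi$ are $(L+b)^{O(1)}$.

\smallskip\noindent\textbf{(iii) For the sum:}
It remains to compute $\sum_xQ(x)\Pi(z(x))$. Under each component of $Q$, the vector $z(x)$ is a constant plus a sum of $d$ independent vectors. Its moment generating series is therefore a product of $d+1$ explicit series. Multiplying them, truncated at total degree $D'$, gives all the required moments exactly. There are at most $(D'+1)^{2r}$ coefficients, each a rational number of polynomial length.
\end{proof}

\begin{theorem}\label{tanmeas}
For fixed $r$, the problem $\Ev_r$ is solvable in polynomial time for each measure in (\ref{chain}), for each $K_t$, and for each fixed rational linear combination of these.
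\end{theorem}

\begin{proof}
In each case $\varphi$ is a polynomial in $u$, $e^{\pm u/2}$, $(1+e^u)^{-1}$ and $\ln\frac{1+e^u}2$, with rational coefficients. So $f$ is polynomial time computable, and (\ref{strip}) applies with $\delta=1$. Now use Theorem \ref{upper}.
\end{proof}

\section{Necessity of the Smoothness Condition}

For $0<a\leqslant1$ we write
\[
(\Theta_a\varphi)(u)=e^a\varphi(u)-(1+e^a)\varphi(u+a)+\varphi(u+2a).
\]
This operator annihilates $1$ and $e^u$, which will free us from the normalization of $P$ and $Q$. We also use the following growth bound, in which $C_0\geqslant2$ is an integer:
\begin{equation}\label{growth}
\text{for every integer $R\geqslant2$, }\quad
|\varphi|\leqslant 2^{R^{C_0}}\ \text{ and }\ \mathrm{Lip}(\varphi)\leqslant2^{R^{C_0}}\ \text{ on }[-R-4,R+4].
\end{equation}

The next lemma gives access to sums with complex weights. Its last step is the interpolation method of Valiant \cite{val}.

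\begin{lemma}\label{weights}
Let $f$ satisfy (\ref{growth}). Let $U(y)=u_0+\sum u_ky_k$ and $S(y)=s_0+\sum s_ky_k$ be real affine forms on $\{0,1\}^m$ with $\sum_{k\geqslant0}|u_k|\leqslant R+2$ and $\sum_{k\geqslant0}|s_k|\leqslant1$. Let $z_1,\dots,z_m$ be complex numbers of modulus one, and let $0<a\leqslant1$. Then
\begin{equation}\label{Phi}
\Phi=2^{-m}\sum_{y\in\{0,1\}^m}\ \prod_k z_k^{y_k}\ (\Theta_a\varphi)\big(U(y)+\ln\cosh S(y)\big)
\end{equation}
can be computed within $2^{-b}$ in time $(m+R+b)^{O(1)}$, from polynomially many digits of the data, with an oracle for $\Ev_2(f)$. If $S=0$, an oracle for $\Ev_1(f)$ is enough.
\end{lemma}

\begin{proof}
\textbf{(i) For positive weights:}
Suppose first that the $z_k$ are real numbers in $[\frac12,2]$. Put
\[
Q_1(y)=\prod_k\frac{z_k^{y_k}}{1+z_k},\qquad
P_1(y)=\frac1W\,Q_1(y)\,e^{U(y)}\cosh S(y),
\]
where $W$ is the normalizing constant. Since $e^U\cosh S=\frac12(e^{U+S}+e^{U-S})$, the number $W$ is a sum of two explicit products and $P_1$ is a 2-mixture. If $S=0$, then $P_1$ is a product.

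Let $\varepsilon=1/(24(1+W))$. On an extra coordinate with four letters define
\begin{align*}
Q_0&=(\varepsilon,\ \varepsilon,\ \varepsilon,\ *), &
Q_0'&=Q_0+\tfrac\varepsilon8\big(e^a,\ -1-e^a,\ 1,\ 0\big),\\
P_0&=(\varepsilon W,\ \varepsilon We^a,\ \varepsilon We^{2a},\ *), &
P_0'&=P_0+\tfrac{\varepsilon W}8\big(e^a,\ -e^a-e^{2a},\ e^{2a},\ 0\big),
\end{align*}
where $*$ is the remaining mass. Both perturbations sum to zero, and all four vectors lie in $\Gamma_4$. In both pairs the first three likelihood ratios are $W,We^a,We^{2a}$, and the fourth letter is unchanged. Hence
\begin{multline*}
C_f(P_0'\otimes P_1\|Q_0'\otimes Q_1)-C_f(P_0\otimes P_1\|Q_0\otimes Q_1)\\
=\frac\varepsilon8\sum_yQ_1(y)\,(\Theta_a\varphi)\big(U(y)+\ln\cosh S(y)\big).
\end{multline*}
This is $\Phi$ times a known factor of size at least $2^{-O(m+R)}$.

All weights and marginal probabilities used here are at least $e^{-O(R)}$, and all likelihood ratios lie between $e^{-O(R)}$ and $e^{O(R)}$. By (\ref{growth}), the entries may be rounded to rationals of length $(m+R+b)^{O(1)}$, keeping their sums equal to one, without affecting the required accuracy. So two oracle calls suffice.

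\smallskip\noindent\textbf{(ii) For complex weights:}
Replace $z_k$ by $1+\sigma(\mathrm{Re}\,z_k-1)+\tau\,\mathrm{Im}\,z_k$. Then $\Phi$ becomes a polynomial of degree at most $m$ in each of $\sigma$ and $\tau$. For $\sigma,\tau\in[0,\frac16]$ the weights lie in $[\frac12,2]$. We evaluate the polynomial by (i) on the equally spaced grid of $(m+1)^2$ points in that square. Lagrange's formula then gives its value at $(\sigma,\tau)=(1,\ii)$, which is (\ref{Phi}). Errors are multiplied by at most $2^{O(m\log(m+1))}$.
\end{proof}

\begin{theorem}\label{lower}
Let $f$ be any generator for which $\Ev_2(f)$ has polynomial circuits.

(a) Under (E), the generator $f$ satisfies (G).

(b) Without assuming (E), either $f$ is infinitely differentiable, or $\Pr(X=0)$ can be computed by circuits of size $\ell^{O(1)}$ for infinitely many $\ell$.
\end{theorem}

\begin{proof}
A lack of smoothness produces one frequency $N$ at which $\varphi$ has a large local Fourier coefficient. We isolate that frequency by a filter made of independent bits. The mixture then turns it into a quadratic phase, and a quadratic phase can count subset sums.

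\smallskip\noindent\textbf{(i) For the size of $f$:}
After adding a multiple of $x-1$ we may assume $f(2)=0$. Take the pair in $\Gamma_2$ with likelihood ratios $x$ and $2$ if $x<1$, or $x$ and $\frac12$ if $x>1$. Its divergence is, respectively,
\begin{equation}\label{binary}
\frac{f(x)}{2-x}\qquad\text{or}\qquad\frac{f(x)+(2x-2)f(1/2)}{2x-1}.
\end{equation}
A polynomial circuit writes polynomially many digits, so $|f(2^{\pm k})|\leqslant2^{k^{O(1)}}$ for $k\geqslant2$. On an interval, a convex function is bounded above by its values at the ends and below by a supporting line at $1$. Its slopes there are bounded by those of the neighbouring chords. This gives (\ref{growth}) for some $C_0$.

\smallskip\noindent\textbf{(ii) For a large Fourier coefficient:}
Fix integers $R\geqslant2$ and $j\geqslant R^{C_0}$, and put $M=2^{R^{C_0}}\leqslant2^j$. Let $\xi$ be the sum of $j$ independent variables, each uniform on $[0,1/j]$. For real $N$ define
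\[
A_N(u)=\E\big[\varphi(u+\xi)\,e^{-\ii N(u+\xi)}\big].
\]
In parts (ii) and (iii) we suppose that
\begin{equation}\label{large}
|A_N(v_1)|>N^{-j/8}\qquad\text{for some } N\geqslant j^{40}\text{ and some } |v_1|\leqslant R .
\end{equation}
Note that $j\geqslant4$ and $N\geqslant2^{80}$.

The derivative of an average over an interval of length $1/j$ is $j$ times a difference. Hence $A_N\in C^j$ and $|A_N^{(j)}|\leqslant(2j)^jM$ on $[v_1,v_1+1]$. Let $g$ be the Taylor polynomial of $A_N$ of degree $j-1$ at $v_1$. On the interval $[v_1,v_1+N^{-1/4}]$ we have
\[
|A_N-g|\leqslant M\frac{(2j)^j}{j!}N^{-j/4}\leqslant(4e)^jN^{-j/4}\leqslant N^{-3j/16}\leqslant N^{-j/8-1/4}.
\]
Let $\gamma$ be a value of $g$ of largest modulus on this interval. By (\ref{large}), $|\gamma|>N^{-j/8}$. Choose a subinterval $[v_2,v_2+N^{-1/2}]$ containing a point where $g=\gamma$. By Lemma \ref{approx}(ii),
\begin{equation}\label{flat}
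|A_N(v)-\gamma|\leqslant(2j^2+1)N^{-1/4}|\gamma|\leqslant3N^{-1/5}|\gamma|,
\qquad v\in[v_2,v_2+N^{-1/2}].
\end{equation}

\smallskip\noindent\textbf{(iii) For counting subset sums:}
Put $\ell=\lfloor\frac1{20}\log_2N\rfloor\geqslant4$. Take any instance of size $\ell$, with $X$ as in (\ref{X}). Let $Y$ be uniform on $\{0,\dots,2^\ell-1\}$, with $X,Y,\xi$ independent, and put $Z=Y+X/2^{\ell+1}$. Then
\[
Z^2=Y^2+\frac{XY}{2^\ell}+\frac{X^2}{4^{\ell+1}} .
\]
The first term is an integer. Averaging $e^{2\pi\ii XY/2^\ell}$ over $Y$ gives zero unless $X=0$. Therefore
\begin{equation}\label{chirp}
\E\,e^{2\pi\ii Z^2}=\Pr(X=0).
\end{equation}
Producing a Fourier kernel from a square in this way is Bluestein's device \cite{blu}.

Put $S=\sqrt{4\pi/N}\,Z$, $\sigma=\ln\cosh S$ and $a=\pi/N$. We have $|Z|\leqslant2^\ell\leqslant N^{1/20}$ and $0\leqslant\frac12S^2-\sigma\leqslant\frac1{12}S^4$. This gives
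\begin{equation}\label{phase}
|N\sigma-2\pi Z^2|\leqslant14N^{-4/5},\qquad 0\leqslant\sigma<\sigma+2a\leqslant N^{-1/2}.
\end{equation}
Consider
\[
\Phi_0=\E\big[e^{-\ii N\xi}\,(\Theta_a\varphi)(v_2+\xi+\sigma)\big].
\]
For fixed $v$ we have $\E[e^{-\ii N\xi}\varphi(v+\xi)]=e^{\ii Nv}A_N(v)$. Also $e^{\ii Na}=-1$. Writing $v=v_2+\sigma$, we get
\[
\Phi_0=\E\Big[e^{\ii Nv}\big(e^aA_N(v)+(1+e^a)A_N(v+a)+A_N(v+2a)\big)\Big].
\]
The three coefficients are positive and have sum $2(1+e^a)$. From (\ref{flat}), (\ref{chirp}) and (\ref{phase}),
\begin{equation}\label{count}
\Big|\frac{\Phi_0}{2(1+e^a)\gamma e^{\ii Nv_2}}-\Pr(X=0)\Big|
\leqslant3N^{-1/5}+14N^{-4/5}<2^{-\ell-3}.
\end{equation}
Since $\Pr(X=0)$ is a multiple of $2^{-\ell}$, it is determined by an approximation of $\Phi_0$ within $\eta=2^{-\ell-3}N^{-j/8}$.

Write each of the $j$ summands of $\xi$ as $1/j$ times a uniform variable on $[0,1]$, and keep the first $k$ binary digits of that variable. The resulting sum $\tilde\xi$ satisfies $|\xi-\tilde\xi|\leqslant2^{-k}$. By (\ref{growth}), using $\tilde\xi$ changes $\Phi_0$ by at most $8M(N+1)2^{-k}$. This is below $\eta/2$ for some $k=O(j\log N)$.

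Now $\tilde\xi$, $X$ and $Y$ are affine forms in $m=jk+2\ell$ fair bits, and $e^{-\ii N\tilde\xi}$ is a product of weights of modulus one. So the new expectation has the form (\ref{Phi}) with $U=v_2+\tilde\xi$, and Lemma \ref{weights} computes it within $\eta/2$. Replace the oracle by its circuits, and store polynomially many digits of $N$, $v_2$ and $\gamma$. These numbers do not depend on the subset sum instance. We have proved that
\begin{equation}\label{key}
\begin{gathered}
\text{if (\ref{large}) holds, then for $\ell=\lfloor\tfrac1{20}\log_2N\rfloor$ a circuit}\\
\text{of size at most $(j\log_2 N)^{C_1}$ computes $\Pr(X=0)$.}
\end{gathered}
\end{equation}
Here $C_1$ does not depend on $R$, $j$ or $N$.

\smallskip\noindent\textbf{(iv) For the derivatives:}
Assume (E). Choose $C_2\geqslant40$ so large that, whenever $j\geqslant4$ and $N\geqslant j^{C_2}$, the bound of Lemma \ref{subset} applies to $\ell$ and $(j\log_2N)^{C_1}<2^{c'\ell}$. Then (\ref{key}) excludes (\ref{large}) for these $N$. Since $A_{-N}=\overline{A_N}$, we obtain
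\begin{equation}\label{decay}
|A_N(u)|\leqslant|N|^{-j/8}\qquad\text{for } |u|\leqslant R,\quad j\geqslant R^{C_0},\quad |N|\geqslant j^{C_2}.
\end{equation}

We finish with the usual Fourier test for Gevrey regularity (compare \cite[\S8.4]{hor}). The function $\chi(v)=\Pr(|v-\xi|\leqslant R)$ is continuous, has compact support, and equals $1$ on $[-R+1,R]$. By Fubini's theorem,
\[
\int\chi(v)\varphi(v)e^{-\ii Nv}\,dv=\int_{-R}^RA_N(u)\,du .
\]
Its modulus is at most $2RM$ for all $N$, and at most $2R|N|^{-j/8}$ for $|N|\geqslant j^{C_2}$. Given $m\geqslant1$, take $j=R^{C_0}+8m+16$. Fourier inversion shows that $\chi\varphi\in C^m$ and that
\[
|\varphi^{(m)}(u)|\leqslant 2R\,2^{R^{C_0}}\big(R^{C_0}+8m+16\big)^{C_2(m+1)},\qquad|u|<R-1 .
\]
Replace $R$ by $R+2$ and use $m+1\leqslant2m$. This gives (G) for $m\geqslant1$ with a suitable $C$. The case $m=0$ follows from (\ref{growth}). Thus (a) is proved.

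For (b), suppose that for all $R$ and all $j\geqslant R^{C_0}$ the bound in (\ref{decay}) holds uniformly in $|u|\leqslant R$ once $|N|$ is large enough. Then the same inversion shows that $\varphi\in C^\infty$. Otherwise (\ref{large}) holds for some fixed $R,j$ and arbitrarily large $N$, and (\ref{key}) gives the stated circuits.
\end{proof}

\subsection{Unified Criterion}

\begin{theorem}\label{main}
Assume (E). Let $f$ be any generator and let $r\geqslant2$ be fixed.

(a) $\Ev_r(f)$ has polynomial circuits if and only if $f$ satisfies (G).

(b) $\Ev_r(f)$ is solvable in polynomial time if and only if $f$ satisfies (G) and $f(x)+c(x-1)$ is polynomial time computable for some real $c$.
\end{theorem}

\begin{proof}
Every 2-mixture is an $r$-mixture, so we may combine Theorems \ref{upper} and \ref{lower}. For (b), note in addition that an algorithm for $\Ev_r(f)$ computes the generator normalized by $f(2)=0$, through (\ref{binary}).
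\end{proof}

\begin{remark}\label{lac}
Condition (G) is not necessary when $r=1$. Consider
\[
f(x)=(x-1)^2+\frac12\sum_{j\geqslant1}8^{-j^2}\big(x^2\cos(2^j\ln x)-1\big).
\]
Since $|(2+\ii N)(1+\ii N)|\leqslant2N^2$ for $N\geqslant2$, we have $f''\geqslant1$. For product distributions, $O(L+b)$ terms of the series give the accuracy $2^{-b}$. Each is obtained from the multiplicative sum $\sum_xQ(P/Q)^{2+\ii2^j}$. So $\Ev_1(f)$ is solvable in polynomial time.

This $f$ is infinitely differentiable but fails (G). Otherwise the periodic function $\sum8^{-j^2}\cos(2^ju)$ would have $m$th derivative at most $m^{O(m)}$. Its Fourier coefficients would then give $8^{-j^2}2^{jm}\leqslant m^{O(m)}$, which is false for $m=4j$ and large $j$. Under (E), therefore, $\Ev_2(f)$ has no polynomial circuits. We do not have a criterion for $r=1$ that covers all generators.
\end{remark}

\section{Non-Logarithmic Divergence Measures}

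Call $f$ \textit{semialgebraic over $\mathbb{Q}$} if its graph is described by finitely many polynomial equations and inequalities with rational coefficients. This includes the total variation distance and, apart from $E_K$, all the non-logarithmic measures of \cite{tan}. For this class we need neither (E) nor mixtures.

\begin{theorem}\label{semi}
Let $f$ be a generator that is semialgebraic over $\mathbb{Q}$. If $f$ is real analytic on $(0,\infty)$, then $\Ev_r(f)$ is solvable in polynomial time for every fixed $r$. Otherwise $\Ev_1(f)$ is $\#P$-hard.
\end{theorem}

\begin{proof}
We use standard facts about algebraic functions. The function $f$ is analytic outside a finite set of algebraic points. By Puiseux's theorem it has a convergent expansion in fractional powers on each side of every point, and also at $0$ and $\infty$. It is polynomial time computable by real root isolation \cite{bpr}. The expansions at $0$ and $\infty$, together with convexity, give (\ref{growth}).

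\smallskip\noindent\textbf{(i) For analytic $f$:}
The expansions at $0$ and $\infty$ extend $\varphi$ holomorphically to two half-planes $|\mathrm{Re}\,u|>R_0$, with a bound $O(e^{A|u|})$. Near the compact segment between them $\varphi$ is holomorphic by assumption. So (\ref{strip}) and Theorem \ref{upper} apply.

\smallskip\noindent\textbf{(ii) For non-analytic $f$:}
Let $\varphi$ fail to be analytic at $u_*$. This point is the logarithm of an algebraic number, so its digits are computable in polynomial time. Fix a rational $a\in(0,1)$ such that $\varphi$ is analytic at $u_*+a$ and $u_*+2a$. Then $g(v)=(\Theta_a\varphi)(u_*+v)$ has one-sided Puiseux expansions at $0$ and is not analytic there.

Let $\alpha>0$ be the first exponent at which the two expansions fail to form a single power series. Then
\[
g(v)=g_0(v)+\kappa(v)+o(|v|^\alpha),\qquad \kappa(v)=c_\pm|v|^\alpha\ \text{ for }\pm v\geqslant0,
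\]
where $g_0$ is a polynomial of degree less than $\alpha$ and $\kappa$ is not a polynomial. Fix an integer $j\geqslant\alpha+1$. Termwise differentiation gives $g^{(j)}(v)=O(|v|^{\alpha-j})$ for small $v\ne0$.

Put $c_k=(-1)^{j-k}\binom jk$. The continuous function $\sum_kc_k\kappa(v+k)$ does not vanish identically. If it did, $\kappa(v)$ would be a combination of $\kappa(v+1),\dots,\kappa(v+j)$, hence smooth at $0$, hence a polynomial. Fix a rational $v_0$ where it takes a value $c\ne0$.

Take a subset sum instance of size $\ell$, which we may assume large. Put $\delta=4^{-\ell}$, $\varepsilon=\delta^2$ and
\[
H(X)=\sum_{k=0}^jc_k\,g\big(\delta X+\varepsilon(v_0+k)\big).
\]
Then $H(0)=(c+o(1))\varepsilon^\alpha$. If $X\ne0$, all the arguments of $g$ have the same sign and have modulus between $\delta/2$ and $2^{1-\ell}$. So
\[
H(X)=O(\varepsilon^j\delta^{\alpha-j})=O(4^{-\ell}\varepsilon^\alpha).
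\]
This gives
\[
\frac{\E H(X)}{H(0)}=\Pr(X=0)+O(4^{-\ell}).
\]
The numerator and the denominator are combinations of $j+1$ sums (\ref{Phi}) with $S=0$ and all $z_k=1$. By Lemma \ref{weights}, an oracle for $\Ev_1(f)$ gives them to the required $O(\ell)$ binary places in polynomial time. Rounding the quotient gives $\Pr(X=0)$, and Lemma \ref{subset} completes the proof.
\end{proof}

\begin{remark}
For rational $k\geqslant0$ consider the measures
\[
\sum_i\frac{|p_i-q_i|^{k+1}}{(p_iq_i)^{k/2}},
\]
which extend the family of Jain and Srivastava \cite{jas}. The generator is $\sqrt x\,\psi(\ln x)$ with $\psi(u)=|2\sinh(u/2)|^{k+1}$, and it is convex because $\psi''\geqslant\psi/4$. It is analytic exactly when $k$ is an odd integer. So the members of this family that can be evaluated in polynomial time by Theorem \ref{semi} are the terms $K_t$ of (\ref{expo}), and all the others are $\#P$-hard. The case $k=0$ corresponds to the theorem of \cite{bha}.
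\end{remark}

\subsection{The Sum of the Exponential Divergence Series}

Each term of (\ref{expo}) is covered by Theorem \ref{tanmeas}. The sum $E_K$ can be too large to write down, so the meaningful task is to compute its logarithm.

\begin{theorem}
Consider pairs with $P\ne Q$.

(a) For product distributions, $\ln E_K(P\|Q)$ can be computed within $2^{-b}$ in polynomial time.

(b) If $P$ is a product and $Q$ is a 2-mixture, the same task is $\#P$-hard. Even computing $\ln E_K(P\|Q)$ within $1$ is NP-hard.
\end{theorem}

\begin{proof}
The function $(x-1)^2x^{-3/2}$ increases on $[1,\infty)$. Hence
\begin{equation}\label{steep}
\frac{f_E(x)}{f_E(\Lambda)}\leqslant\frac{f_E(x)/x}{f_E(\Lambda)/\Lambda}\leqslant e^{x-\Lambda+1},
\qquad 1\leqslant x\leqslant\Lambda,\quad \Lambda>1 .
\end{equation}

\smallskip\noindent\textbf{(i) For products:}
Put $\rho=\max(P/Q,Q/P)$, so that $E_K=\sum_x\min(P,Q)f_E(\rho)$. The maximum $\Lambda$ of $\rho$ is found by maximizing $P/Q$ and $Q/P$ one coordinate at a time. Put $B=L+b+5$.

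Suppose $\Lambda\leqslant8dB$. Since $(\rho-1)^2/\rho\leqslant\Lambda$, stopping the series (\ref{expo}) after $k=48dB$ terms gives relative error at most $\Lambda^k/k!\leqslant2^{-k}$. By the binomial theorem each $K_t$ is a combination of $2t+3$ multiplicative sums. Also $E_K\geqslant K_0\geqslant4^{-L}$, so polynomially many digits of these sums suffice.

Suppose $\Lambda>8dB$. We have $E_K\geqslant2^{-L}f_E(\Lambda)$. By (\ref{steep}), the outcomes with $\rho<\Lambda-B$ contribute at most $2^{-b-4}E_K$. If some outcome has $P/Q\geqslant\Lambda-B$, form a box as follows. In each coordinate keep the letters whose likelihood ratio is at least $1-B/\Lambda$ times the largest ratio in that coordinate. The box contains every outcome with $P/Q\geqslant\Lambda-B$, and on it
\[
\Lambda\geqslant P/Q\geqslant\Lambda(1-B/\Lambda)^{d+1}\geqslant\Lambda-2dB>1 .
\]
On the disc $|z-\Lambda|\leqslant4dB$, the function $f_E(z)/f_E(\Lambda)$ is holomorphic and bounded by $e^{O(dB)}$. So a Taylor polynomial of degree $O(dB)$ approximates it within $2^{-B}$ for $|z-\Lambda|\leqslant2dB$. Its coefficients are rational and computable in polynomial time. The sums of $Q(P/Q)^k$ over the box factorize over the coordinates.

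Exchanging $P$ and $Q$ gives, when needed, a second box disjoint from the first. We thus obtain $E_K/f_E(\Lambda)$ with relative error at most $2^{-b-3}$, and $\ln f_E(\Lambda)$ is computed directly. This proves (a).

\smallskip\noindent\textbf{(ii) For mixtures:}
Take a subset sum instance of large size $\ell$, and put $\delta=2^{-\ell}$, $\Lambda=16^\ell$ and $W=\E\cosh(\delta X)\in[1,\cosh1]$. Let $P$ be uniform on $\{0,1\}^{\ell+1}$. Let $Q=Q_0\otimes Q_1$, where
\[
Q_0=\Big(\frac W{2\Lambda},\ 1-\frac W{2\Lambda}\Big),\qquad
Q_1(x)=\frac{2^{-\ell}\cosh(\delta X)}W .
\]
Then $Q$ is a 2-mixture. On the first letter of $Q_0$ the likelihood ratio is $\Lambda/\cosh(\delta X)$. This equals $\Lambda$ if $X=0$, and otherwise lies between $1$ and $\Lambda(1-\delta^2/4)=\Lambda-4^{\ell-1}$. On the second letter the ratio lies in $[\frac14,2]$, and the contribution to $E_K$ is $O(1)$. By (\ref{steep}),
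\[
\frac{2\Lambda}{f_E(\Lambda)}\,E_K(P\|Q)=\Pr(X=0)+O\big(e^{-4^{\ell-1}}\big).
\]
Round the entries of $Q$ to rationals with relative error at most $2^{-10\ell}$. This multiplies each term on the first letter by $1+O(2^{-5\ell})$, and the rest remains $O(1)$. Thus $\ln E_K$ within $1$ decides whether $\Pr(X=0)>0$, and $\ln E_K$ within $4^{-\ell}$ determines $\Pr(X=0)$. Lemma \ref{subset} gives (b).
\end{proof}

\end{document}
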